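# Support Estimation with One-Class SVM: Consistency and a Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gaussian-kernel One-Class SVM (OCSVM) on the task for which it was introduced: estimating the support of a distribution. Existing guarantees either fix the bandwidth or lower the learned threshold, so they leave open whether the region that OCSVM outputs converges to the support. We show that it does, for all bounded compactly supported densities on $\mathbb R^d$, if and only if $\nu\to0$, $\sigma\to0$ and $n\sigma^d\to\infty$. Here $\nu$ is the outlier fraction, $\sigma$ the bandwidth and $n$ the sample size. Convergence is slow, however: the Type I error is at least of order $\min\{\sigma^{-4d/3}/n,\ 1/\log(2+n\sigma^d)\}$. We prove that the exponent $4/3$ is exact, for finite samples on an interval and for the population problem on a cube in any dimension. As a consequence of the lower bound, no choice of $(\nu,\sigma)$ attains the minimax rate for supports with Lipschitz boundary. Halving the threshold attains that rate up to a logarithm.

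## 1 Introduction

We consider the problem of estimating the support of a distribution from an i.i.d. sample. Its main application is novelty detection, where a system is observed under normal operation and an alarm is raised whenever a new observation leaves the estimated support. A good estimate has small Type I error, meaning that it rarely rejects normal data. It also covers little volume outside the true support, where outliers would go unnoticed.

A standard procedure for this task is the One-Class Support Vector Machine (OCSVM) of Schölkopf et al. (2001). It learns a kernel score together with a threshold, and accepts the points whose score reaches the threshold. To our knowledge, it has remained unknown whether this acceptance region is a consistent estimator of the support, and whether it can be rate-optimal.

The difficulty lies in the threshold. Resolving a general support requires a vanishing bandwidth, and the score then flattens out at the height of the threshold throughout the support. Acceptance is decided by the sign of a tiny ripple, about which margin bounds and convergence in norm say nothing.

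This ripple can be fatal. For the Laplace kernel on the line, the hard-margin score is strictly convex between consecutive support vectors and equals the threshold at each of them. The acceptance region is then just the sample, and the Type I error is $1$.

For the Gaussian kernel, we control the ripple by extending the score to complex arguments. Random holes in the sample keep it from becoming too small, which gives consistency. Away from holes, a localized strong convexity argument shows that it is as small as $\exp(-c\,t^{2/3})$ at a depth of $t$ bandwidths. So flat a score needs many support vectors, and each support vector costs Type I error.

### 1.1 Contributions

(a) We characterize the hyperparameter sequences for which OCSVM is a consistent support estimator (Theorems 1 and 2).

(b) We prove a lower bound on the Type I error in every dimension (Theorem 3). Given enough data, OCSVM uses at least order $\sigma^{-4d/3}$ support vectors, although order $\sigma^{-d}$ kernels suffice to cover the support.

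(c) We show that the exponent $4/3$ cannot be improved (Theorem 4).

(d) We deduce that OCSVM misses the minimax rate by a polynomial factor for every $(\nu,\sigma)$, and that halving its threshold repairs this (Theorem 5 and Proposition 6).

## 2 Related Works

**Support Estimation.** Devroye and Wise (1980) proved consistency of a union of balls around the sample, and Cuevas and Fraiman (1997) studied thresholded density estimates. Minimax rates are given by Korostelev and Tsybakov (1993). De Vito et al. (2014) proved consistency of a different kernel method, based on spectral regularization.

**Works on OCSVM.** For the Gaussian kernel, OCSVM coincides with support vector data description (Tax and Duin, 2004), so our results cover both. Schölkopf et al. (2001) showed that, for a fixed analytic kernel, the fraction of outliers tends to $\nu$. They also bounded the Type I error of an enlarged region, with a bound that diverges as the enlargement vanishes.

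The closest work to ours is Vert and Vert (2006). With fixed regularization and vanishing bandwidth, they prove that the score converges in $L^2$ to a truncated density. This gives consistent estimates of positive density level sets, using thresholds strictly below that of OCSVM. Thomas et al. (2015) found experimentally that replacing the learned threshold improves performance.

**Atoms of Optimal Gaussian Mixtures.** A related question asks for the number of atoms in the capacity-achieving input of a Gaussian channel with amplitude constraint $A$. Mattingly et al. (2018) observed growth like $A^{4/3}$ numerically, and Abbott and Machta (2019) gave a heuristic derivation. Dytso et al. (2020) proved an $O(A^2)$ bound using sign changes and complex zero counting, two tools that we also use. We prove the four-thirds law for OCSVM and make no claim about the channel problem.

## 3 Setup and Background on OCSVM

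### 3.1 Preliminaries

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $P$ with support $S$.

**Assumption 1.** $S\subset[0,1]^d$, and $P$ has a density $p\le M$.

Our lower bound also needs a region where data are plentiful.

**Assumption 2.** $p\ge m>0$ on some ball of radius $r_0$.

The letters $c,C$ denote positive constants that depend only on $d,M,m,r_0$ and may change from line to line. We write $K(z)=(2\pi)^{-d/2}\exp(-\frac12\sum_jz_j^2)$ for $z\in\mathbb C^d$.

**Definition (Consistency).** For an estimate $\hat S$ and a fresh point $X\sim P$, the Type I error is $\mathrm{err}=\mathbb P(X\notin\hat S)$, where the probability includes the sample. The estimate is *consistent* if $\mathrm{err}\to0$ and $\mathbb E\,\mathrm{Vol}(\hat S\setminus S)\to0$.

### 3.2 Background on OCSVM

**Defining the Estimator.** Fix $\sigma>0$ and $\nu\in[0,1)$. They may depend on $n$ but not on the sample. In dual form, OCSVM solves

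$$\min_\alpha\ \sum_{i,j}\alpha_i\alpha_jK\Big(\frac{X_i-X_j}{\sigma}\Big)\quad\text{s.t.}\quad0\le\alpha_i\le\frac1{\nu n},\quad\sum_i\alpha_i=1.\tag{1}$$

The case $\nu=0$ has no upper constraint and is called *hard margin*. The solution is almost surely unique. Its score is $F_\alpha(x)=\sum_i\alpha_iK((x-X_i)/\sigma)$. A feasible $\alpha$ is optimal exactly when there is a threshold $\rho>0$ such that

$$\alpha_i>0\implies F_\alpha(X_i)\le\rho,\qquad\alpha_i<\tfrac1{\nu n}\implies F_\alpha(X_i)\ge\rho.\tag{2}$$

The output is $\hat S=\{F_\alpha\ge\rho\}$, for any such $\rho$. The points with $\alpha_i>0$ are the *support vectors*, and $N$ is their number. Note that $N\ge\nu n$, and that at most $\nu n$ sample points are rejected.

The *population problem* on a compact set minimizes the same quadratic form over all probability measures on that set.

**Putting the Solution in Normal Form.** Our proofs measure length in bandwidths. Set

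$$A=1/\sigma,\qquad\lambda=n\sigma^d,\qquad\Lambda=\{X_i/\sigma\}_{i\le n},\qquad\mu=\rho^{-1}\sum_i\alpha_i\delta_{X_i/\sigma},\qquad u=K*\mu-1.$$

Then $u$ is entire and $\hat S=\sigma\{u\ge0\}$. With $\tau=\mu(\mathbb R^d)/(\nu n)\in(0,\infty]$, condition (2) gives

$$\operatorname{supp}\mu\subset\Lambda,\qquad u\le0\text{ on }\operatorname{supp}\mu,\qquad\mu(\{x\})=\tau\text{ whenever }x\in\Lambda\text{ and }u(x)<0.\tag{3}$$

The population problem on $[0,1]^d$ is strictly convex. After the same normalization, its solution is characterized by (3) with $\Lambda=[0,A]^d$ and $\tau=\infty$.

## 4 OCSVM is a Consistent Support Estimator

We first bound both kinds of error at the learned threshold. All proofs are deferred to Appendix A.

**Theorem 1 (Type I Error Upper Bound).** Suppose Assumption 1 holds and $\sigma\le1$. Then every point of $\hat S$ is within $C\sigma$ of the sample, and

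$$\mathrm{err}\le C\big(\nu+\theta\log^{d+1}(2+1/\theta)\big),\qquad\theta:=\min\Big\{\frac{\sigma^{-2d}}{n},\ \frac1{\log(2+n\sigma^d)}\Big\}.$$

The second term in $\theta$ vanishes as soon as $n\sigma^d\to\infty$. This yields sufficient conditions for consistency, which turn out to be necessary.

**Theorem 2 (Characterization of Consistency).** OCSVM with parameters $(\nu_n,\sigma_n)$ is consistent for every bounded density supported in $[0,1]^d$ if and only if

$$\nu_n\to0,\qquad\sigma_n\to0,\qquad n\sigma_n^d\to\infty.$$

## 5 A Four-Thirds Law for the Type I Error

We next show that slow convergence is a property of the algorithm.

**Theorem 3 (Type I Error Lower Bound).** Suppose Assumptions 1 and 2 hold and $\sigma\le1$. Then both $\mathrm{err}$ and $\mathbb EN/n$ are at least

$$c\Big(\nu+\min\Big\{\frac{\sigma^{-4d/3}}{n},\ \frac1{\log(2+n\sigma^d)}\Big\}\Big).$$

The proof shows that support vectors are at most about $1/\omega$ bandwidths apart at a depth of $\omega^3$ bandwidths. The available depth is of order $A$, so their number is at least of order $(A\cdot A^{1/3})^d$. The logarithmic term takes over when this spacing falls below the size of the largest holes in the sample.

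In particular, for $\nu=0$ and $n^{-1/d}\ll\sigma\le n^{-3/(4d)}$, Theorems 1 and 3 show in every dimension that the Type I error is $1/\log(n\sigma^d)$, up to a power of $\log\log(n\sigma^d)$. The other term is sharp in the following sense.

**Theorem 4 (The Exponent is Exact).**

(i) Let $d=1$ and $\nu=0$, let $S=[0,1]$ with $m\le p\le M$ on $S$, and let $n^{-1/4}\le\sigma\le1$. Then $\mathbb EN=\Theta(\sigma^{-4/3})$ and $\mathrm{err}=\Theta(\sigma^{-4/3}/n)$.

(ii) For every $d$ and $\sigma\le1$, the solution of the population problem on $[0,1]^d$ consists of $\Theta(\sigma^{-4d/3})$ atoms.

## 6 Comparing OCSVM with the Minimax Rate

For $d\ge2$, let $\mathcal S$ be the class of sets $\{x\in[0,1]^d:x_d\le g(x_1,\dots,x_{d-1})\}$, where $g$ is $1$-Lipschitz with values in $[1/2,1]$. Take $P$ uniform on $S\in\mathcal S$. The minimax rate for such boundary fragments is $n^{-1/d}$ (Korostelev and Tsybakov, 1993).

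**Theorem 5 (No Tuning is Rate-Optimal).** For all $n\ge1$, $\sigma>0$ and $\nu\in[0,1)$,

$$\sup_{S\in\mathcal S}\mathbb E\,\mathrm{Vol}(\hat S\,\triangle\,S)\ge c\,n^{-3/(4d+3)}.$$

The polynomial loss is caused by the threshold, since the same score does better with a lower one.

**Proposition 6 (Halving the Threshold).** Let $\nu=0$ and $\sigma=C(\log n/n)^{1/d}$, with $C$ large enough and $n\ge2$. Then

$$\sup_{S\in\mathcal S}\mathbb E\,\mathrm{Vol}\big(\{F_\alpha\ge\rho/2\}\,\triangle\,S\big)=O\big((\log n/n)^{1/d}\big).$$

At this bandwidth, the halved threshold has Type I error at most $1/n$. By Theorem 3, the learned threshold has Type I error at least of order $1/\log\log n$. Guarantees for a lowered threshold can thus differ greatly from the behavior of the region that OCSVM outputs.

## 7 Conclusion/Discussion

We determined when Gaussian OCSVM consistently estimates the support, showed that it cannot attain the minimax rate on Lipschitz supports, and proved a four-thirds law for its support vectors.

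The exact rate of optimally tuned OCSVM on $\mathcal S$ remains open. It lies between the $n^{-3/(4d+3)}$ of Theorem 5 and the $\tilde O(n^{-1/(2d+1)})$ implied by Theorem 1. Our matching upper bound counts sign changes, which is a one-dimensional tool, and even there it does not cover $n^{-3/4}\ll\sigma\ll n^{-1/4}$. We also leave open the case of hyperparameters chosen from the training sample.

## Appendix A: Proofs of Theoretical Results

We use the normal form of Section 3.2. Lemmas 9–14 are in Appendix B.

### A.1 Proof of the Type I Error Upper Bound (Theorem 1)

The first claim is part of Lemma 9. For the second, we may assume that $\theta$ is below a small constant, so that $\lambda$ is large. Let

$$\omega=\min\big\{\lceil(2M\lambda/\log\lambda)^{1/d}\rceil,\ \lceil A\rceil\big\},\qquad\text{so that}\qquad\omega^d\le C\theta\lambda.$$

Cover $[0,A]^d$ by at most $(3A/\omega)^d$ non-overlapping cubes of side $\omega$. Call a cube $Q$ *good* if $|u(x_0+iy)|\ge c$ for some $x_0,y\in\mathbb R^d$ with $\operatorname{dist}(x_0,Q)\le C\omega$ and $|y|\le C\omega$.

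**Most Cubes are Good.** If $\omega=\lceil A\rceil$, there is one cube, and it is good by the last claim of Lemma 9.

Otherwise, split $Q$ into $\omega^{2d}$ cells of side $1/\omega$. By Lemma 11, $Q$ is good if some cell contains no sample point. A sample point falls in a given cell with probability at most $M\sigma^d\omega^{-d}\le(\log\lambda)/(2n)\le1/2$. Each cell is therefore empty with probability at least $1/\lambda$.

These events are pairwise negatively correlated, so the number of empty cells has variance at most its mean. By Chebyshev's inequality, $Q$ is bad with probability at most $\lambda\omega^{-2d}\le C\omega^d/\lambda\le C\theta$. Bad cubes thus contribute at most $C\theta$ to $\mathrm{err}$.

**The Score is Rarely Near the Threshold.** Let $Q$ be good. By Lemma 9, $|u|\le e^{C\omega^2}$ within complex distance $O(\omega)$ of $Q$.

Apply Lemma 12 to $\zeta\mapsto u(x_0+iy+\zeta y/|y|)$, with exceptional discs of total diameter less than $\omega$. The segment $\{t-i|y|:0\le t\le\omega\}$ corresponds to real arguments and is not covered by these discs. So some real $x_1$ within $C\omega$ of $Q$ has $|u(x_1)|\ge e^{-C\omega^2}$. If $y=0$, simply take $x_1=x_0$.

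Now apply Lemma 12, with parameter $t=\theta$, on each line through $x_1$. Integrating in polar coordinates gives

$$\mathrm{Vol}\{x\in Q:|u(x)|\le2\eta\}\le C\theta\omega^d,\qquad\eta:=\exp\big(-C\omega^2\log(1/\theta)\big).$$

The rescaled density is at most $MA^{-d}$, so these sets together contribute at most $C\theta$.

**The Remaining Rejection Region is Simple.** On a good cube $Q$, let $q_Q$ be the Taylor polynomial of $u$ of degree $k$ at the center. Cauchy's estimates on lines through the center give $|u-q_Q|\le e^{C\omega^2}2^{-k}$ on $Q$. This is at most $\eta$ for some $k\le C\omega^2\log(1/\theta)$.

Let $D$ be the union of the sets $Q\cap\{q_Q<-\eta\}$ over good cubes. Then $D$ contains every point of a good cube where $u<-2\eta$. Also $D\subset\{u<0\}$, so $D$ contains at most $\nu n$ sample points.

The set $D$ is the negativity set of a function in a fixed vector space of piecewise polynomials. It therefore belongs to a fixed class of VC dimension at most

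$$(3A/\omega)^d(k+1)^d\le V:=\lceil Cn\theta\log^d(1/\theta)\rceil.$$

For a class of VC dimension at most $V\le n$, the relative deviation inequality (Anthony and Shawe-Taylor, 1993) implies

$$\mathbb E\sup_D\big(P(D)-2P_n(D)\big)\le CV\log(2en/V)/n,$$

where $P_n$ is the empirical measure. Since $n\theta\ge c$, the set $D$ contributes at most $2\nu+C\theta\log^{d+1}(1/\theta)$. ∎

### A.2 Proof of the Characterization of Consistency (Theorem 2)

**Sufficiency.** Theorem 1 gives $\mathrm{err}\to0$. It also places $\hat S$ in the $C\sigma_n$-neighborhood of $S$, whose volume tends to $\mathrm{Vol}(S)$ because $S$ is compact.

**Necessity.** Suppose $\sigma_n\ge\sigma_0>0$ along a subsequence. Put $h_t(s)=(1-e^{-ts/2})/t$ and $h_0(s)=s/2$. In the original units, $\hat S$ is the nonnegativity set of

$$x\mapsto b-\int h_t(|x-z|^2)\,d\alpha(z),$$

where $t=\sigma^{-2}\in[0,\sigma_0^{-2}]$ and $\alpha$ is a probability measure on $[0,1]^d$. By (2), $\rho$ lies between the scores of two sample points, so $b\in[0,d/2]$.

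As $(t,\alpha,b)$ varies over these ranges, we obtain a compact family of nonconstant real-analytic functions. Take $P$ uniform on $[0,1]^d$ if $d\ge2$, and uniform on the set $W$ of Lemma 13 if $d=1$. That lemma bounds $\mathrm{Vol}(\hat S\triangle S)$ away from zero, contradicting consistency.

Hence $\sigma_n\to0$. Theorem 3, applied to the uniform distribution on the cube, then forces $\nu_n\to0$ and $n\sigma_n^d\to\infty$. ∎

### A.3 Proof of the Type I Error Lower Bound (Theorem 3)

The main step is deterministic.

**Proposition 7 (Support Vectors are Dense at Depth).** There are $C_1,\omega_1\ge1$, depending only on $d$, with the following property. Suppose (3) holds, $\omega\ge\omega_1$ and $\tau\ge\omega^{-d}$. If every point of $B(x_0,C_1\omega^3)$ is within $1/(C_1\omega)$ of $\Lambda$, then $\mu(B(x_0,1/\omega))>0$.

*Proof.* Take $x_0=0$. With $C_0$ from Lemma 11, put

$$L=(10C_0\omega)^2,\qquad R=L^{3/2},\qquad\Omega=2\sqrt L,\qquad h=1/(C_1\omega).$$

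For large $C_1$ we have $R<C_1\omega^3$. We will show that $u(iy)$ is small for $|y|\le C_0\omega$.

**A Flat Competitor.** We use an iteration familiar from irregular sampling (Feichtinger and Gröchenig, 1992). Let $\pi(t)$ be a nearest point of $\Lambda$ if $|t|\le R$, and let $\pi(t)=t$ otherwise. Thus $|\pi(t)-t|\le h$.

Fix a real Schwartz function $\psi$ with $\hat\psi=1$ on the unit ball, and set $\psi_\Omega(x)=\Omega^d\psi(\Omega x)$. The operator

$$Eg(x)=\int\big[\psi_\Omega(x-\pi(t))-\psi_\Omega(x-t)\big]g(t)\,dt$$

has norm at most $Ch\Omega\le1/2$ on $L^\infty$ when $C_1$ is large. Hence $g=(I+E)^{-1}1$ satisfies $0\le g\le2$.

Let $\mu^*$ be the image of $g\,dt$ under $\pi$. It is the sum of $g\,1_{|t|>R}\,dt$ and a measure $\mu^*_\Lambda$ on $\Lambda$. For large $C_1$, its atoms weigh at most $Ch^d\le\omega^{-d}\le\tau$. Its mass on unit balls is at most $C$.

With $\zeta=\mu^*-g\,dt$, the equation $g+Eg=1$ reads $\mu^*-dt=\zeta-\psi_\Omega*\zeta$. Therefore

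$$u^*:=K*\mu^*-1=k_\Omega*\zeta,\qquad k_\Omega:=K-K*\psi_\Omega.$$

The Fourier transform of $k_\Omega(\cdot+iy)$ is $e^{-|\xi|^2/2-y\cdot\xi}(1-\hat\psi(\xi/\Omega))$, which vanishes for $|\xi|\le\Omega$. For $|y|\le\Omega/8$, integrating by parts $d+1$ times gives $|k_\Omega(x+iy)|\le Ce^{-\Omega^2/4}(1+|x|)^{-d-1}$. Thus

$$|u^*(x+iy)|\le Ce^{-L}\qquad\text{for }x\in\mathbb R^d,\ |y|\le\sqrt L/4.\tag{4}$$

**A Localized Optimality Condition.** We next use a weighted energy estimate in the spirit of Agmon (1982). Put

$$\delta=\mu-\mu^*,\qquad G=K*\delta=u-u^*,\qquad\chi(z)=\exp\Big(-\sum_jz_j^2/(2L^2)\Big).$$

The signed measure $u\,(\mu-\mu^*_\Lambda)$ is nonpositive. Indeed, $\mu$ has no mass where $u>0$, and at points of $\Lambda$ where $u<0$ it has weight $\tau$. By (4) and the boundedness of $u$ on $\mathbb R^d$,

$$\int\chi G\,d\delta=\int\chi u\,d(\mu-\mu^*_\Lambda)-\int_{|t|>R}\chi ug\,dt-\int\chi u^*\,d\delta\le CL^de^{-L/4}.\tag{5}$$

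**The Weighted Energy is Nearly Positive.** As in Lemma 9,

$$|G(x+iy)|\le\int|K(x+iy-t)|\,d|\delta|(t)\le Ce^{|y|^2/2}.$$

For $J=\chi G$ and real $t$, a contour shift gives

$$e^{-2|y|^2}\int J(x+iy)K(x-iy-t)\,dx=\int J(x)K(x-t)e^{2iy\cdot(x-t)}\,dx.$$

By Fourier inversion, the integral of the right side over $y$ is a positive constant, depending only on $d$, times $J(t)$. This is the reproducing formula of the Gaussian kernel space (Steinwart et al., 2006). Integrating it against $\delta(dt)$ and taking real parts yields

$$\int\chi G\,d\delta=c_d\iint\cos\Big(\frac{x\cdot y}{L^2}\Big)\,w(x,y)\,dx\,dy,\tag{6}$$

where $c_d>0$ and

$$w(x,y):=|\chi(x+iy)|\,|G(x+iy)|^2e^{-2|y|^2}\le C\exp\Big(-\frac{|x|^2}{2L^2}-\frac{|y|^2}2\Big).$$

The same bound justifies the use of Fubini's theorem.

On $\{|x||y|>L^2\}$ we have $|x|^2/(4L^2)+|y|^2/4\ge L/2$, so $w$ integrates to at most $CL^de^{-L/2}$ there. Elsewhere the cosine is at least $\cos1>0$. Combining (5) and (6),

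$$\iint_{|x||y|\le L^2}w\le CL^de^{-L/4}.$$

Let $|y|\le\sqrt L/10=C_0\omega$. The unit ball of $\mathbb C^d$ around $iy$ lies in this region, and on it $w\ge ce^{-L/25}|G|^2$. The sub-mean value inequality gives $|G(iy)|^2\le CL^de^{-L/5}$.

Together with (4), this shows that $|u(iy)|<c_0$ for all $|y|\le C_0\omega$ once $\omega_1$ is large. Lemma 11 completes the proof. ∎

*Proof of Theorem 3.* By Lemma 10, it suffices to bound $\mathbb EN$. Since $N\ge\nu n$, we may assume $\nu\le1/2$. For a small constant $c_1$, let

$$\omega=c_1\min\big\{A^{1/3},\ (\lambda/\log(2+\lambda))^{1/d}\big\}.$$

It remains to show that $\mathbb EN\ge cA^d\omega^d$.

At least $n/2$ sample points have $K*\mu\ge1$. Also $\int K*\mu\,d\mu\le\mu(\mathbb R^d)$ by (3). The Cauchy–Schwarz inequality for the kernel $K$ gives

$$n^2/4\le\mu(\mathbb R^d)\sum_{x,x'\in\Lambda}K(x-x').$$

The sum has expectation at most $n(1+M\lambda)$. So with probability at least $3/4$,

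$$\mu(\mathbb R^d)\ge c\min\{n,A^d\}.\tag{7}$$

Every atom of $\mu$ weighs at most $C$ by Lemma 9, so $\mathbb EN\ge c\min\{n,A^d\}$. This settles the case $\omega<\omega_1$.

Now let $\omega\ge\omega_1$, which forces $\lambda\ge1$. We may assume that $\nu n$ is at most a small multiple of $A^d\omega^d$, since otherwise $N\ge\nu n$ suffices. Then (7) implies $\tau\ge\omega^{-d}$.

Fix $x_0$ within $r_0A/2$ of the center of the rescaled ball from Assumption 2. For small $c_1$, that ball contains $B(x_0,2C_1\omega^3)$. A union bound over a net shows that the density hypothesis of Proposition 7 fails with probability at most

$$C\omega^{4d}\exp(-c\lambda\omega^{-d})\le C\lambda^4(2+\lambda)^{-c/c_1^d}\le1/4.$$

So $x_0$ is within $1/\omega$ of a support vector with probability at least $1/2$. Integrating over $x_0$ gives $\omega^{-d}\,\mathbb EN\ge cA^d$. ∎

### A.4 Proof that the Exponent is Exact (Theorem 4)

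**Proposition 8 (Counting Atoms on the Line).** Let $d=1$ and $A\ge1$. Suppose (3) holds with $\Lambda\subset[0,A]$ and $\tau=\infty$. Let $r$ be the length of $\{x\in[0,A]:u(x)<0\}$. Then $\mu$ consists of $N$ atoms, where

$$N\le CA^2\qquad\text{and}\qquad N\le CA^{4/3}(1+Ar).$$

*Proof.* Every point of $\operatorname{supp}\mu$ is a zero of $u$. Lemma 9 and Jensen's formula give the following fact for $\omega\ge1$:

($*$) If $|u|\ge c$ at a complex point within $C\omega$ of an interval of length $\omega$, then that interval contains $O(\omega^2)$ zeros of $u$.

By the last claim of Lemma 9, this applies to $[0,A]$, so $N\le CA^2$. For the second bound we may therefore assume that $A$ is large.

**Reducing to Short Gaps.** A *gap* is a component of $\mathbb R\setminus\operatorname{supp}\mu$. Let $\ell(\omega)$ be the total length of the gaps shorter than $1/\omega$.

Consider the closed dyadic subintervals of $[0,2^{\lceil\log_2A\rceil}]$ of length at least $A^{1/3}$. Call such an interval $I$ *wide* if it meets the closure of a gap of length at least $1/|I|$. The largest interval is wide, because it meets the closure of an unbounded gap. By Lemma 11 and ($*$), a wide interval contains at most $C|I|^2$ atoms.

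For each atom, select a shortest wide interval containing it. The selected intervals of the smallest allowed length contain at most $CA^{4/3}$ atoms in total. Any other selected interval, say of length $2\omega$, has a half that is not wide. That half is covered by closures of gaps shorter than $1/\omega$, so there are at most $\ell(\omega)/\omega$ such intervals. Hence

$$N\le CA^{4/3}+C\sum_\omega\omega\,\ell(\omega),\tag{8}$$

where $\omega$ ranges over the powers of two in $[A^{1/3},A]$.

**Counting Sign Changes.** Fix such an $\omega$, and take $s,\Theta,\Psi,\eta,\mu_\beta,u_\beta$ from Lemma 14. Draw $\beta$ uniformly from $[0,2\pi)$. For a bounded gap $I$, let $\Delta_I\Theta$ and $\Delta_I\Psi$ be the increments across $I$. Sums over $I$ below run over bounded gaps.

Gaussian convolution does not increase the number of sign changes (Karlin, 1968). For discrete measures this is Descartes' rule for exponential sums, extended to infinite sums by truncation. So $u-u_\beta=K*(\mu-\mu_\beta)$ has at most as many sign changes as $\mu-\mu_\beta$.

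Almost surely the two measures have disjoint supports. Their difference then has at most two sign changes for each bounded gap containing an atom of $\mu_\beta$, and two more in total. The expected number of sign changes of $u-u_\beta$ is thus at most

$$2+2\sum_I\min\{1,\Delta_I\Theta/2\pi\}.\tag{9}$$

For a lower bound, call $t\in[0,A]$ a *trough* if $\Psi(t)\equiv\beta+\pi\pmod{2\pi}$. A gap $I$ contains a trough with probability $\min\{1,\Delta_I\Psi/2\pi\}$. We use (12) twice.

- At a trough, $u_\beta<0$. So $u-u_\beta>0$ there unless $u<0$. The expected number of troughs with $u<0$ is at most $\omega r$.
- At an atom of $\mu$, we have $u=0$. So $u-u_\beta<0$ there unless $1+\cos(\Psi-\beta)<2\eta$. The expected number of such atoms is at most $CN\sqrt\eta\le C$.

Every gap that contains a trough and is unaffected by these exceptions contributes two sign changes. Comparing with (9),

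$$\sum_I\Big(\min\{1,\Delta_I\Psi/2\pi\}-\min\{1,\Delta_I\Theta/2\pi\}\Big)\le C(1+Ar).$$

By (11), every term is nonnegative. A gap shorter than $1/\omega$ has $\Delta_I\Psi\le2$, so its term is at least $cs\omega^2A^{-2}|I|$. Therefore

$$\omega\,\ell(\omega)\le C(1+Ar)\frac{A^2}{s\omega}\le C(1+Ar)\Big(\frac{A^2}{\omega^2}+A^{7/6}\Big).\tag{10}$$

Summing (10) in (8) proves the claim. ∎

*Proof of Theorem 4.* (i) The lower bounds follow from Theorem 3. Lemma 10 and $N\le CA^2$ give $\mathrm{err}\le CA^2/n$. Since $p\ge m$ and $n\ge A^4$,

$$\mathbb Er\le A\cdot\mathrm{err}/m\le C/A.$$

Proposition 8 now gives $\mathbb EN\le CA^{4/3}$. Applying this with $n+1$ points and using Lemma 10 bounds $\mathrm{err}$.

(ii) First let $d=1$. Proposition 8 with $r=0$ gives the upper bound. For the lower bound we may assume that $A$ is large, and apply Proposition 7 with $\omega=cA^{1/3}$ at every $x_0\in[A/4,3A/4]$.

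For general $d$, the kernel factorizes. The $d$-fold product of the one-dimensional solution therefore satisfies (3) on $[0,A]^d$, so it is the solution there. ∎

### A.5 Proof that No Tuning is Rate-Optimal (Theorem 5)

For $\sigma\ge1$, Section A.2 gives an error of at least $c$ on the cube, which belongs to $\mathcal S$.

For $\sigma\le1$, take the sawtooth boundary $g(x_1,\dots,x_{d-1})=1-\operatorname{dist}(x_1,\frac\sigma4\mathbb Z)$. After rescaling, there are $cA^{d-1}$ disjoint open balls of radius $1/8$, centered on its ridges, in which the support is a translate of the wedge $\{x_d\le-|x_1|\}$.

Move the center of one such ball to the origin. Then $\mu$ is supported in $\{x_d\le0\}$ and has mass at most $C$ on every open unit ball. The measures with these two properties form a vaguely compact set, so the functions $K*\mu-1$ form a compact family under locally uniform convergence. None is zero, since each tends to $-1$ as $x_d\to\infty$.

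By Lemma 13, each ball contributes a rescaled volume of at least $c$ to the error. Hence $\mathrm{Vol}(\hat S\triangle S)\ge cA^{d-1}\sigma^d=c\sigma$, which proves the theorem when $\sigma\ge n^{-3/(4d+3)}$.

For smaller $\sigma$, Theorem 3 on the cube gives

$$\mathbb E\,\mathrm{Vol}(S\setminus\hat S)\ge c\min\{n^{-3/(4d+3)},\ 1/\log(2+n)\}\ge c\,n^{-3/(4d+3)}.\qquad∎$$

### A.6 Proof for the Halved Threshold (Proposition 6)

We have $u\ge0$ on $\Lambda$. By Lemma 9,

$$\bigcup_iB(X_i,c\sigma)\subset\{F_\alpha\ge\rho/2\}\subset\bigcup_iB(X_i,C\sigma).$$

The second inclusion bounds the volume outside $S$ by $O(\sigma)$. Every $x\in S$ has $P(B(x,t))\ge ct^d$ for $t\le\sqrt d$, and $P(B(x,t))=1$ for larger $t$. By the first inclusion, $x$ is missed with probability at most $e^{-cn\sigma^d}\le1/n$. ∎

## Appendix B: Auxiliary Lemmas for Proofs

**Lemma 9 (Basic Bounds).** Under (3), every unit ball has $\mu$-mass at most $C$. Moreover $|u(x+iy)|\le Ce^{|y|^2/2}$ and $|\nabla u(x)|\le C$ for $x,y\in\mathbb R^d$. Finally, $u(x)<-1/2$ whenever $\operatorname{dist}(x,\Lambda)\ge C$.

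*Proof.* If a unit ball $B$ contains a point $t\in\operatorname{supp}\mu$, then $1\ge K*\mu(t)\ge K(0)e^{-2}\mu(B)$. The other claims follow by summing Gaussian tails over unit balls and using $|K(x+iy)|=K(x)e^{|y|^2/2}$. ∎

The next lemma is the classical leave-one-out argument (Vapnik, 1998).

**Lemma 10 (Leave-One-Out).** Let $N'$ be the number of support vectors for $n+1$ points and parameter $\nu n/(n+1)$. Then $\mathrm{err}\ge\mathbb EN'/(n+1)$, with equality if $\nu=0$.

*Proof.* The two problems have the same box constraint. If $X_{n+1}\in\hat S$, then $(\alpha,0)$ satisfies (2) for the larger problem, so $X_{n+1}$ is not one of its support vectors. By exchangeability, $X_{n+1}$ is a support vector with probability $\mathbb EN'/(n+1)$.

Conversely, suppose $\nu=0$ and $X_{n+1}$ is not a support vector. Then both problems have the same score and threshold, so $X_{n+1}\in\hat S$. ∎

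**Lemma 11 (A Hole Prevents Flatness).** There are $c_0,C_0,\omega_0>0$, depending only on $d$, such that if $\omega\ge\omega_0$ and the open ball $B(x_0,1/\omega)$ has no $\mu$-mass, then

$$\max_{|y|\le C_0\omega}|u(x_0+iy)|\ge c_0.$$

*Proof.* Take $x_0=0$. We use a test function of the kind used to bound covering radii of designs (Yudin, 1995). Let $q\ne0$ be a real Schwartz function with compactly supported Fourier transform. For a large constant $D$, the function $T(t)=(1-|t|^2)q(Dt)^2$ has $\int T>0$. It is nonpositive for $|t|\ge1$, and $\hat T$ is supported in some ball $B(0,C_0)$.

Since $e^{-|y|^2/2}u(iy)=\int e^{iy\cdot t}K(t)\,(d\mu-dt)$, Fourier inversion gives

$$\int\omega^dT(\omega t)K(t)\,(d\mu-dt)=(2\pi)^{-d}\int\hat T(y/\omega)\,e^{-|y|^2/2}u(iy)\,dy.$$

On the left, the $\mu$-integral is nonpositive, and the Lebesgue integral tends to $K(0)\int T>0$ as $\omega\to\infty$. The right side has modulus at most $C\max_{|y|\le C_0\omega}|u(iy)|$. ∎

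**Lemma 12 (Cartan's Estimate; Levin, 1964, Ch. I, Theorem 11).** Let $g$ be entire on $\mathbb C$, with $g(0)\ne0$ and $|g|\le e^B|g(0)|$ on $\{|z|\le2eR\}$. For $0<t\le1/2$, the bound

$$|g(z)|\ge|g(0)|\exp\big(-CB\log(1/t)\big)$$

holds on $\{|z|\le R\}$ outside discs whose radii sum to at most $tR$. The constant $C$ is absolute.

**Lemma 13 (Analytic Level Sets are Rigid).** For $d\ge2$, let $B$ be a ball centered at $0$, and let $W=\{s\ge0,\ t\ge0\}$ for two orthonormal coordinates $s,t$. For $d=1$, let $B=(-1,1)$ and $W=\{0\}\cup\bigcup_{j\ge0}[2^{-2j-1},2^{-2j}]$. Let $\mathcal U$ be a family of nonzero real-analytic functions on $\mathbb R^d$ that is compact under locally uniform convergence. Then

$$\inf_{f\in\mathcal U}\mathrm{Vol}\big(B\cap(\{f\ge0\}\,\triangle\,W)\big)>0.$$

*Proof.* Each zero set is null, so this volume is continuous in $f$. It suffices to show that it never vanishes. If it did, then within $B$ we would have $f\ge0$ on $W$ and $f\le0$ off $W$.

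For $d=1$, the zeros of $f$ would accumulate at $0$, which is impossible. For $d\ge2$, write $f=s^kv$, where $v$ is nonzero at almost every point of $\{s=0\}$. Such a point in $B$ with $t>0$ forces $k$ to be odd. One with $t<0$ forces $k$ to be even. ∎

The last lemma builds discrete measures whose smoothed versions oscillate slightly faster than their atoms are spaced.

**Lemma 14 (Comparison Measures).** Let $d=1$, let $c_2$ be a sufficiently small absolute constant, and let $A$ be sufficiently large. For $A^{1/3}\le\omega\le A$, put $s=\min\{c_2\omega,\ A^{5/6}/\omega\}$. Then there are smooth real functions $\Theta,\Psi$ and $a>0$, a number $0<\eta\le CA^{-4}$, and measures $\mu_\beta$ for $\beta\in[0,2\pi)$, with the following properties. The measure $\mu_\beta$ consists of positive atoms at the points where $\Theta\equiv\beta\pmod{2\pi}$. On $[0,A]$, with $u_\beta=K*\mu_\beta-1$,

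$$\Theta'>0,\qquad\Theta'+cs\omega^2A^{-2}\le\Psi'\le2\omega,\tag{11}$$

$$-2\eta<u_\beta/a-1-\cos(\Psi-\beta)<0.\tag{12}$$

*Proof.* Put $D=10A$ and $b=s\omega/A\le A^{-1/6}$, and define

$$\Theta(z)=\omega z+sD\sin(z/D).$$

On the strip $|\operatorname{Im}z|\le D$ we have $|\Theta'-\omega|\le2s$ and $|\Theta''|\le s/A$. The implied constants below do not depend on $c_2$.

**The First Harmonic.** Let $H=K*e^{i\Theta}$. For $|\operatorname{Im}z|\le A$, put $y=\Theta'(z)$, so that $|y|\le2\omega$. With $Z$ standard normal, shifting the contour by $iy$ gives

$$H(z)=e^{y^2/2+i\Theta(z+iy)}\ \mathbb E\exp\Big(i\int_0^Z\big[\Theta'(z+iy+t)-\Theta'(z)\big]\,dt\Big).$$

The inner integral has modulus at most $2b(|Z|+Z^2)$. So the expectation equals $1+\varepsilon(z)$, where $\varepsilon$ is holomorphic and $|\varepsilon|\le Cb$. Thus $H=e^\Phi$, where

$$\Phi(z)=y^2/2+i\Theta(z+iy)+\log(1+\varepsilon(z)).$$

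For $|\operatorname{Im}z|\le A/2$, differentiating and applying Cauchy's estimate to the last term gives

$$\Phi'(z)=i\Theta'(z+iy)+\Theta''(z)\big(y-\Theta'(z+iy)\big)+O(b/A)=i\Theta'(z+iy)+O\big((1+s)b/A\big).\tag{13}$$

In particular, $\Phi'=i\Theta'+O(b)$.

**The Phase.** Let $\Psi=\operatorname{Im}\Phi$ on $\mathbb R$. Then $\Psi'\le2\omega$. For $x\in[0,A]$, (13) gives

$$\Psi'(x)-\Theta'(x)=s\cos(x/D)\big(\cosh(y/D)-1\big)+O\big((1+s)b/A\big).$$

The main term is at least $s\omega^2/(1600A^2)=b\omega/(1600A)$. The error is at most half of this when $c_2$ is small and $A$ is large. This proves (11).

**The Amplitude.** Let $a=2|H|$ on $\mathbb R$. Since $\operatorname{Re}\Phi=-\omega^2/2+O(s\omega+1)$ there,

$$e^{-0.6\omega^2}\le a\le e^{-0.4\omega^2}.$$

The function $a$ extends holomorphically as $2\exp\big((\Phi(z)+\overline{\Phi(\bar z)})/2\big)$, and by (13) its logarithmic derivative is $O(b)$. Hence $a(x+t)\le a(x)e^{|t|}$ for real $x,t$. Cauchy's estimates on discs of radius $A^{1/6}$ give

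$$|a^{(j)}(z)|\le C_jA^{-j/6}a(\operatorname{Re}z)\qquad\text{for }|\operatorname{Im}z|\le1.$$

We now invert the convolution approximately. Put $v_t=\sum_{j=0}^{11}(-t/2)^ja^{(2j)}/j!$ and $v=v_1$. Let $K_t$ be the Gaussian density of variance $t$. By the heat equation, the derivative of $K_t*v_t$ telescopes:

$$\partial_t(K_t*v_t)=\frac{(-t/2)^{11}}{2\cdot11!}\,K_t*a^{(24)}.$$

Integrating over $t\in[0,1]$ gives $K*v=a\,(1+O(A^{-4}))$. Also $|v(z)|\le Ca(\operatorname{Re}z)<1$ for $|\operatorname{Im}z|\le1$.

**The Measures.** Let $w=1+(1-\eta)v>0$, and define

$$\mu_\beta=\sum_{t:\ \Theta(t)\equiv\beta}\frac{2\pi w(t)}{\Theta'(t)}\,\delta_t.$$

Poisson summation in the variable $\Theta(t)$ gives

$$K*\mu_\beta=\sum_{j\in\mathbb Z}e^{-ij\beta}\,K*(we^{ij\Theta}).$$

We split $w$ into its two parts and bound the resulting terms.

- The term $j=0$ equals $1+a\,(1-\eta+O(A^{-4}))$.
- For $j=\pm1$, the constant part of $w$ contributes $2\operatorname{Re}(e^{-i\beta}H)=a\cos(\Psi-\beta)$.
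- For $|j|\ge2$, shifting the contour by $\pm2i\omega$ gives $|K*e^{ij\Theta}|\le\exp(2\omega^2-2|j|\omega(\omega-2s))$. These terms sum to $O(ae^{-\omega^2})$.
- For $j\ne0$, shifting by $\pm i$ gives $|K*(ve^{ij\Theta})|\le Cae^{-|j|\omega/2}$.

Since $\omega\ge A^{1/3}$, we conclude that

$$u_\beta/a=1-\eta+\cos(\Psi-\beta)+O(A^{-4}).$$

Taking $\eta$ to be a large enough multiple of $A^{-4}$ proves (12). ∎
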